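# Sequential estimation for utility-based covariate-adjusted response-adaptive designs: a threshold at five treatments

Claude

*Autonomous unpublished manuscript*

*Running headline: The limit of the utility-based CARA design*

## Abstract

In a clinical trial, precision and ethics can be balanced by randomizing each subject with the probabilities that maximize a utility function. Chang and Park (2011) use the log determinant of the updated information minus a relative entropy, and stop when a confidence ellipsoid is small enough. This allocation rule depends on the information matrices that it generates, so it is not clear that it has a limit, or that an optimal sample size exists. In this paper, we show that the answer depends on the number $K$ of treatments. For $K\le4$, the information converges almost surely to a unique nonrandom limit, whatever the target allocation and the ethical weight, and the sequential procedure is asymptotically consistent and efficient. For every $K\ge5$, we construct a logistic model in which the trial can settle into either of two regimes with different sample sizes. The sample sizes of two runs differ asymptotically by a factor of at most $2K+1$, and factors arbitrarily close to $(K-3)/2$ are reached. When the ethical weight is positive, the coverage probability is asymptotically correct for every $K$.

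## 1. Introduction

When treatments interact with covariates, the best treatment differs from one subject to another. A covariate-adjusted response-adaptive (CARA) design uses the responses observed so far to favor the treatment that suits the entering subject. Doing so may cost information, and one way to balance the two aims is to maximize a utility function at each stage (Ball, Smith and Verdinelli, 1993; Atkinson and Biswas, 2005). Chang and Park (2011), following Bandyopadhyay, Biswas and Bhattacharya (2007), state such a rule for $K$ treatments. They combine it with a stopping rule that bounds the longest axis of a confidence ellipsoid.

Their efficiency theorem compares the stopping time with an optimal sample size $n_{\rm opt}$, computed from the limiting information matrix. It is proved in the framework of Zhang, Hu, Cheung and Chan (2007), where the allocation depends on the past only through the parameter estimate. The utility rule, which they study by simulation, also depends on the accumulated information matrices. This raises a question that does not seem to have been asked. Does the utility rule have a limiting information matrix, so that $n_{\rm opt}$ exists?

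The available convergence results do not decide this. Zhang and Hu (2009) allow feedback from the allocation proportion. Baldi Antognini and Zagoraiou (2015) treat a large class of designs under downcrossing conditions on overall or stratum proportions. Tu and Hu (2026) treat two-treatment designs driven by an imbalance vector. Closest to our problem are Metelkina and Pronzato (2017) and Pronzato and Wang (2021), whose rules do depend on the information matrix. Those rules ascend a concave design criterion and converge to its maximizer. A D-optimal limit also appears in the bandit analysis of Liu, Tan and Xu (2026). The utility rule looks like a method of this kind, but it gives the new subject as much weight as the whole averaged past, and we shall see that it need not have a unique limit.

In this paper, we show that the rule has a nonrandom limit in every model if and only if $K\le4$. The positive result allows discrete or continuous bounded covariates of any dimension. Its proof uses a Lyapunov function built from the part metric of Thompson (1963), which takes the place of a design criterion. The negative result holds for logistic models with a target that favors the better treatments. We also determine the order in $K$ of the largest possible ambiguity in the sample size, and prove that the confidence ellipsoid remains valid whether or not the information converges.

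Section 2 describes the procedure and states the results for general models. Section 3 constructs the logistic examples, and Section 4 contains a discussion. The proofs are collected in the Appendix.

## 2. Sequential Estimation of Treatment Effect

Let $\xi_i\in\mathbb R^d$ be the covariate vector of the $i$th subject and $Y_i$ the response. Put $X_{i,k}=1$ if this subject receives treatment $k$, and $X_{i,k}=0$ otherwise. Let $\mathcal F_n$ be generated by the data of the first $n$ subjects. We write $\preceq$ for the usual order on symmetric matrices, and $\Lambda_{\max}$, $\Lambda_{\min}$ for extreme eigenvalues. The following conditions are assumed throughout.

- **(C1)** The $\xi_i$ are identically distributed in a compact set $\mathcal Z\subset\mathbb R^d\setminus\{0\}$, each $\xi_i$ is independent of $\mathcal F_{i-1}$, and $\Sigma=E[\xi\xi']$ is nonsingular.
- **(C2)** Given $\mathcal F_{i-1}$, $\xi_i$ and $X_{i,k}=1$, the response follows a natural exponential family with parameter $\xi_i'\theta_k$. The family is defined for every real parameter $t$, with mean $\mu(t)$ and variance $\lambda(t)>0$. The vector $\theta_k$ is interior to a compact convex set $\Theta_k$.
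- **(C3)** The target $\pi=(\pi_1,\dots,\pi_K)$ is a continuous, strictly positive probability vector on $\Theta\times\mathcal Z$, where $\Theta=\prod_k\Theta_k$.

Condition (C2) includes logistic and Poisson regression, and normal regression with known variance. Let $\hat\theta_{n,k}$ be the maximum likelihood estimate in $\Theta_k$, and set
$$
\hat I_{n,k}=\frac1n\sum_{i=1}^nX_{i,k}\,\lambda(\xi_i'\hat\theta_{n,k})\,\xi_i\xi_i',\qquad \hat I_n=\operatorname{diag}(\hat I_{n,1},\dots,\hat I_{n,K}).
$$
The first $n_0$ subjects are allocated by restricted randomization. Equal randomization is then used for as long as $\hat I_n$ is singular. From then on, subject $n+1$, with covariate $\xi$, is randomized with the probability vector $p$ that maximizes
$$
U(p)=\sum_{k=1}^K\log\bigl|\hat I_{n,k}+p_k\lambda(\xi'\hat\theta_{n,k})\xi\xi'\bigr|-\eta\sum_{k=1}^Kp_k\log\frac{p_k}{\pi_k(\hat\theta_n,\xi)}. \tag{1}
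$$
Here $\eta\ge0$ is a fixed ethical weight. This is the rule displayed in Section 3 of Chang and Park (2011), with fixed tuning parameters.

Let $C_\alpha^2$ be the $1-\alpha$ quantile of $\chi^2(dK)$. The stopping time and the confidence ellipsoid are
$$
\tau_\delta=\inf\{n\ge n_0:\ n\ge C_\alpha^2\Lambda_{\max}(\hat I_n^{-1})/\delta^2\}, \tag{2}
$$
$$
R_\delta=\{\vartheta:\ \tau_\delta(\hat\theta_{\tau_\delta}-\vartheta)'\hat I_{\tau_\delta}(\hat\theta_{\tau_\delta}-\vartheta)\le C_\alpha^2\}.
$$
Sampling does not stop while $\hat I_n$ is singular.

To describe the possible limits, let $M=\operatorname{diag}(M_1,\dots,M_K)$ be positive definite, and put
$$
x_k=\lambda(\xi'\theta_k)^{1/2}\xi,\qquad v_k=\frac1{x_k'M_k^{-1}x_k}.
$$
If $(\hat I_n,\hat\theta_n)$ is replaced by $(M,\theta)$, then (1) becomes, up to a constant,
$$
\sum_k\log(p_k+v_k)-\eta\sum_kp_k\log\frac{p_k}{\pi_k(\theta,\xi)}. \tag{3}
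$$
Denote its unique maximizer by $p(M,\xi)$. The expected information from the next subject is $\Phi(M)$, with blocks
$$
\Phi_k(M)=E[\,p_k(M,\xi)\,x_kx_k'\,].
$$

**Theorem 1.** *Let $K\le4$ and $\eta\ge0$. Then $\Phi(M)=M$ has exactly one positive definite solution $M^*$. With $V=(M^*)^{-1}$ and $n_{\rm opt}=C_\alpha^2\Lambda_{\max}(V)/\delta^2$, the following hold.*

*(i) $\hat\theta_n\to\theta$ and $\hat I_n\to M^*$ almost surely.*

*(ii) $P(\tau_\delta<\infty)=1$. As $\delta\to0$, $\tau_\delta/n_{\rm opt}\to1$ almost surely and $E[\tau_\delta]/n_{\rm opt}\to1$.*

*(iii) $\sqrt{\tau_\delta}(\hat\theta_{\tau_\delta}-\theta)\to_{\mathcal L}N(0,V)$ and $P(\theta\in R_\delta)\to1-\alpha$.*

*(iv) For every Borel set $Z\subset\mathcal Z$, almost surely,*
$$
\frac1{\tau_\delta}\sum_{i\le\tau_\delta}X_{i,k}1\{\xi_i\in Z\}\to E[\,p_k(M^*,\xi)1\{\xi\in Z\}\,].
$$

Parts (ii) and (iii) are asymptotic efficiency and consistency in the sense of Chow and Robbins (1965). Part (iv) gives the limiting allocation proportions, and in particular the limiting proportion of correct allocations. The next theorem says what remains true for any number of treatments.

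**Theorem 2.** *Let $K\ge2$ be arbitrary.*

*(i) For every $\eta\ge0$ there is a nonrandom $a>0$ such that, almost surely,*
$$
a\le\liminf_{\delta\to0}\delta^2\tau_\delta\le\limsup_{\delta\to0}\delta^2\tau_\delta\le(2K+1)a.
$$

*(ii) If $\eta>0$, then $(\tau_\delta\hat I_{\tau_\delta})^{1/2}(\hat\theta_{\tau_\delta}-\theta)$ is asymptotically standard normal, and $P(\theta\in R_\delta)\to1-\alpha$.*

**Remark 1.** The factor $1/n$ in $\hat I_n$ is part of the rule as Chang and Park display it. If the total information were used in (1), each $v_k$ would be of order $n$. For $\eta>0$ the first term of the utility would then have no asymptotic effect, and the allocation would simply follow $\pi$.

### 2.1 Subset of parameters

Suppose that only the contrasts $\gamma=H'\theta$ are of interest, where $H$ is a $dK\times h$ matrix of rank $h$. Replace $\hat I_n^{-1}$ by $H'\hat I_n^{-1}H$ in the stopping rule and the ellipsoid, and take $C_\alpha^2$ from $\chi^2(h)$. The allocation rule is unchanged.

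**Theorem 3.** *Theorems 1 and 2 hold for this procedure, with $\gamma$, $H'\hat\theta_n$, $H'VH$ and $(H'\hat I_n^{-1}H)^{-1}$ in place of $\theta$, $\hat\theta_n$, $V$ and $\hat I_n$ in the statements on stopping and estimation.*

## 3. Application to Logistic Models

We now show that the restriction to four treatments is necessary.

### 3.1 Treatment Allocation Rule

Let the responses be binary with the logit link, so that $\lambda(t)=e^t/(1+e^t)^2$. We use the target
$$
\pi_k(\theta,\xi)=\frac{\exp(\xi'\theta_k/T)}{\sum_j\exp(\xi'\theta_j/T)},\qquad T>0. \tag{4}
$$
For $K=2$, this is the target of Chang and Park when their function $J$ is the logistic distribution function.

**Theorem 4.** *For every $K\ge5$ there are a logistic model with finitely many covariate values, tuning parameters $\eta,T>0$, and constants $a>0$ and $r>1$, such that under (1), (2) and (4),*
$$
P\Bigl(\limsup_{\delta\to0}\delta^2\tau_\delta\le a\Bigr)>0\quad\text{and}\quad P\Bigl(\liminf_{\delta\to0}\delta^2\tau_\delta\ge ra\Bigr)>0. \tag{5}
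$$
*This holds for every initial sample size $n_0$. For $K\ge6$, any prescribed $r\in(1,(K-3)/2)$ can be obtained.*

In these models no nonrandom $n_\delta$ satisfies $\tau_\delta/n_\delta\to1$, even in probability. Theorem 4 also shows that the factor $2K+1$ in Theorem 2 has the correct order.

### 3.2 Parameter Setup and Results

We first describe a finite system, which Lemma 6 in the Appendix realizes as a limit of logistic models with rare successes.

There are finitely many *types* $u$ of subjects, with masses $w_u>0$ satisfying $\sum_uw_u<1$. Type $u$ has a weight $\lambda_{k,u}>0$ under treatment $k$, which will be proportional to its odds of success. For each treatment, the types are partitioned into *cells*. Each cell $\nu$ carries a load $A_\nu\ge0$, which represents its accumulated information. Let $\nu(k,u)$ be the cell of treatment $k$ that contains $u$.

Put $\beta=\eta/T$, and let $p_{\cdot,u}(A)$ be the probability vector maximizing
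$$
\sum_k\Bigl\{\log\Bigl(p_k+\frac{A_{\nu(k,u)}}{\lambda_{k,u}}\Bigr)+\beta p_k\log\lambda_{k,u}-\eta p_k\log p_k\Bigr\}. \tag{6}
$$
For a cell $\nu$ of treatment $k$, set $F_\nu(A)=\sum_{u\in\nu}w_u\lambda_{k,u}p_{k,u}(A)$. We look for loads satisfying, in every coordinate,
$$
0<A^-<A^+,\qquad F(A^-)<A^-,\qquad F(A^+)>A^+. \tag{7}
$$

Give each treatment a first and a second cell. For each $k$, introduce the three types below, and take $\beta=1/\{2\log(1/\epsilon)\}$ with $\epsilon$ small. Treatment $k$ is the best one for all three types.

| Type | Mass | Cell and weight under $k$ | Cell and weight under each $j\ne k$ |
|---|---|---|---|
| $(k,1)$ | $(1-w+\zeta)\epsilon^2/2$ | first, $2/\epsilon^2$ | first, $2$ |
| $(k,2)$ | $(1+\zeta)\epsilon^3/2$ | second, $2/\epsilon^2$ | first, $2$ |
| $(k,3)$ | $w$ | first, $1$ | second, $\epsilon$ |

Relative to treatment $k$, the linear term in (6) charges every other treatment a cost of $1$, $1$ and $1/2$ in the three rows.

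Let all first cells have load $s$ and all second cells load $\epsilon t$, and let $\epsilon,\eta\to0$. The maximizers converge. Indeed, after a constant is removed, the exponential of (6) is jointly continuous up to $\epsilon=\eta=0$ and has a unique maximizer. In the limit, types $(k,1)$ and $(k,2)$ receive treatment $k$ with probability $\phi$, and type $(k,3)$ with probability $1-\psi$, where
$$
\frac1\phi+1=\frac1{s/2+(1-\phi)/(K-1)},\qquad \frac1{s+1-\psi}+\frac12=\frac1{t+\psi/(K-1)}, \tag{8}
$$
provided that the solutions lie in $[0,1]$. The value of $F$ on a first cell and that of $F/\epsilon$ on a second cell tend to
$$
F^{(1)}=(1-w+\zeta)\phi+w(1-\psi),\qquad F^{(2)}=(1+\zeta)\phi+w\psi.
$$

**Five or more treatments.** Take $w=1/(2K)\le1/10$. At $(s,t)=(1,1)$ we have $\phi=1$ and $\psi=0$. Hence $F^{(1)}=F^{(2)}=1+\zeta$.

At $(s,t)=(1-z,\,1-4z/5)$ with $z>0$ small, differentiation of (8) gives
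$$
\phi=1-gz+O(z^2),\qquad \psi=\tfrac{11}{10}gz+O(z^2),\qquad g=\frac{2(K-1)}{K+3}.
$$
Note that $g\ge1$ exactly when $K\ge5$. For $\zeta=0$ and small $z$, it follows that
$$
F^{(1)}=1-g\bigl(1+\tfrac{w}{10}\bigr)z+O(z^2)<s,\qquad F^{(2)}=1-g\bigl(1-\tfrac{11w}{10}\bigr)z+O(z^2)<t.
$$
Fix such a $z$. Then choose $\zeta>0$ small, and finally $\epsilon,\eta>0$ small, with $T=\eta/\beta$. The strict inequalities at both points persist, and the masses sum to less than one. Thus (7) holds.

**Six or more treatments.** Take $w=0$, and keep only the types $(k,1)$ and the first cells. By (8), $s$ is an increasing function of $\phi$, and
$$
s-\phi=(1-\phi)\Bigl(\frac{\phi}{1+\phi}-\frac2{K-1}\Bigr).
$$
Hence $\phi<s$ for every $s\in(2/(K-3),1)$. Choosing $\zeta$, $\epsilon$ and $\eta$ as before, we obtain (7) with $A_\nu^+=1$ and $A_\nu^-=s$. The ratio $1/s$ can be arbitrarily close to $(K-3)/2$.

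This last example shows the mechanism. Subjects of type $(k,1)$ supply almost all the information about treatment $k$. When the other treatments are poorly estimated, the rule diverts these subjects to them, and treatment $k$ stays poorly estimated in turn. With enough treatments, this situation sustains itself.

## 4. Discussion

For up to four treatments, the utility rule has a limiting design that does not depend on the initial allocation, and the stopping time can be planned from the equation $\Phi(M)=M$. With five or more, the early history of the trial can affect its sample size at first order. For $\eta>0$ the confidence statement is still valid. The reason is that a vanishing initial fraction of the trial already predicts both the stopping time and the final information.

The examples in Section 3 use rare successes and small subpopulations. They locate the threshold, but they do not show how often the slower regime occurs in practice. Our results concern fixed tuning parameters and do not cover the variants of Chang and Park in which $T$ and $\eta$ follow the standard error. We have not established a central limit theorem for the allocation proportions. It also remains open whether, for $K\ge5$, the information always converges to a random limit or can oscillate forever.

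## Appendix A

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\underline\lambda$ and $\bar\lambda$ be positive lower and upper bounds for $\lambda(\xi'\vartheta_k)$ over $\xi\in\mathcal Z$, $\vartheta\in\Theta$ and all $k$. Let $I_n$ be defined like $\hat I_n$, with the true parameter. Put
$$
G_{n,k}=\sum_{i\le n}X_{i,k}\xi_i\xi_i',\qquad S_{n,k}=\sum_{i\le n}X_{i,k}\xi_i\{Y_i-\mu(\xi_i'\theta_k)\},
$$
and let $S_n$ be the vector formed by stacking the $S_{n,k}$.

We begin with two properties of the maximizer of (3). If $\eta>0$, the quantity $(p_k+v_k)^{-1}-\eta\log(p_k/\pi_k)$ is the same for all $k$. At an index with $p_k\ge1/K$, it is at most $K+\eta\log K$. Therefore
$$
p_k\ge\pi_ke^{-K/\eta}/K\qquad\text{for all }k. \tag{A.1}
$$
If $\eta=0$, the same comparison gives $p_k+v_k\ge1/K$. In both cases, for a constant $c_0\in(0,1/K]$,
$$
p_k+v_k\ge c_0,\qquad v_kx_kx_k'\preceq M_k, \tag{A.2}
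$$
the second relation being the Cauchy–Schwarz inequality. These bounds also hold with estimated parameters.

Next, let $p$ and $\tilde p$ be the maximizers for $v$ and $\tilde v$, and let $\Psi$ be the convex penalty in (3). Optimality gives $\sum_k(\tilde p_k-p_k)/(p_k+v_k)\le\Psi(\tilde p)-\Psi(p)$. Adding the inequality with the roles reversed, we get
$$
\sum_kq_k\le0,\qquad q_k=(p_k-\tilde p_k)\Bigl(\frac1{\tilde p_k+\tilde v_k}-\frac1{p_k+v_k}\Bigr). \tag{A.3}
$$

### A.1 Reduction to a differential equation

**Lemma 1.** *We have $P\{\Lambda_{\min}(G_{n,k})<cn\}\le Ce^{-cn}$. Almost surely, $\hat\theta_n\to\theta$ and $\hat I_n-I_n\to0$.*

**Proof.** Put $\rho=\bar\lambda/\underline\lambda$. By (A.2), for $i\ge n_0$,
$$
E[G_{i+1,k}-G_{i,k}\mid\mathcal F_i]\succeq c_0\Sigma-\rho\,G_{i,k}/i.
$$
This also holds during equal randomization. Sum over $n\le i<2n$ and use $G_{i,k}\preceq G_{2n,k}$. We obtain $(1+\rho)G_{2n,k}\succeq nc_0\Sigma+W_n$, where $W_n$ is a sum of $n$ bounded martingale differences. Azuma's inequality, applied to each entry, gives the first claim.

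Since the log likelihood at $\hat\theta_{n,k}$ is at least its value at $\theta_k$, Taylor's formula gives
$$
\|\hat\theta_{n,k}-\theta_k\|\le\frac{2\|S_{n,k}\|}{\underline\lambda\,\Lambda_{\min}(G_{n,k})}.
$$
The martingale strong law gives $S_n/n\to0$, so $\hat\theta_n\to\theta$. The last claim follows from the continuity of $\lambda$. ∎

Let $\mathcal K=\{M:\ c_1\Sigma\preceq M_k\preceq2\bar\lambda\Sigma\text{ for all }k\}$. Choose $c_1\le c_0\underline\lambda/2$ so small that $I_n$ and $\hat I_n$ eventually lie in $\mathcal K$, almost surely. By (A.2),
$$
\Phi_k(M)+M_k\succeq c_0\underline\lambda\,\Sigma,\qquad \Phi_k(M)\preceq\bar\lambda\,\Sigma.
$$
Hence every positive definite fixed point of $\Phi$ lies in $\mathcal K$, and $M\mapsto\{\Phi(M)+M\}/2$ maps the compact convex set $\mathcal K$ into itself.

Near $\mathcal K$, the $v_k$ are bounded above and away from zero. There (A.3) gives $\|p-\tilde p\|\le C\|v-\tilde v\|$, so $\Phi$ is Lipschitz. By Brouwer's theorem, it has a fixed point $M^*$. Moreover, the flow $\varphi_t$ of
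$$
\dot M=\Phi(M)-M
$$
maps $\mathcal K$ into itself for $t\ge0$.

The compact set $\mathcal A=\bigcap_{t\ge0}\varphi_t(\mathcal K)$ contains all fixed points and satisfies $\varphi_t(\mathcal A)=\mathcal A$. A solution through a point of $\mathcal A$ thus stays in $\mathcal A$ in both directions of time. We shall use the following consequence.

**(S)** If a smooth function attains its maximum or minimum over $\mathcal A$ at $M$, then its derivative at $M$ in the direction $\Phi(M)-M$ is zero.

The next lemma is the usual differential equation method of stochastic approximation; see Benaïm (1999).

**Lemma 2.** *Almost surely, for every $t>1$,*
$$
\max_{m\le n\le tm}\|\hat I_n-\varphi_{\log(n/m)}(\hat I_m)\|\to0\quad\text{as }m\to\infty,
$$
*and the distance from $\hat I_n$ to $\mathcal A$ tends to zero.*

**Proof.** The maximizer of (1) is a continuous function of $(\hat I_n,\hat\theta_n,\xi)$ on $\mathcal K\times\Theta\times\mathcal Z$. By Lemma 1, it equals $p(I_n,\xi)+o(1)$ uniformly in $\xi$. Therefore
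$$
I_{n+1}=I_n+\frac{\Phi(I_n)-I_n+D_{n+1}+o(1)}{n+1},
$$
where the $D_n$ are bounded martingale differences. The series $\sum D_n/n$ converges almost surely. Gronwall's inequality gives the first claim for $I_n$, and hence for $\hat I_n$. It follows that every limit point of $\hat I_n$ lies in $\varphi_{\log t}(\mathcal K)$ for every $t>1$, and so in $\mathcal A$. ∎

### A.2 Comparison of two information matrices

**Lemma 3.** *Let $L\ge1$, $\kappa=1-L^{-1/2}$, $m\in[1/L,L]$ and $s,t\ge0$. Put*
$$
q=(t-s)\Bigl(\frac1{s+1}-\frac1{t+m}\Bigr).
$$
*Then $q\ge-\kappa^2$. If also $q\le(\ell-1)^2/\ell$ for some $\ell\ge1$, then*
$$
\Bigl(1-\frac1{Lm}\Bigr)(t-\ell s)\le q+\kappa^2.
$$

**Proof.** Put $a=1-1/(Lm)\ge0$ and $q_0(D)=D(D+m-1)/(D+m)$. For $D>0$, the Cauchy–Schwarz inequality gives
$$
1=(\kappa+L^{-1/2})^2\le\Bigl(\frac{\kappa^2}D+\frac1{Lm}\Bigr)(D+m),
$$
which rearranges to
$$
q_0(D)\ge aD-\kappa^2. \tag{A.4}
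$$
With $\Delta=t-s$, we have
$$
q=\frac{\Delta(\Delta+m-1)}{(s+1)(s+\Delta+m)}.
$$
If $0<\Delta\le1-m$, then $q\ge q_0(\Delta)$. If $\Delta\ge\max(0,1-m)$, then $q\ge0$. Thus $q\ge-\kappa^2$ whenever $\Delta\ge0$. The substitution $(s,t,m)\mapsto(t/m,s/m,1/m)$ leaves $q$ unchanged and covers $\Delta<0$.

For the second claim, put $D=t-\ell s\le\Delta$. We may assume $D>0$. If $D\le1-m$, the preceding observations give $q\ge q_0(\min(\Delta,1-m))$, and (A.4) finishes the proof.

Otherwise $Q=D+m-1>0$. With $g=\ell-1$,
$$
q=\frac{(D+gs)(Q+gs)}{(1+s)(1+Q+\ell s)},\qquad q_0(D)=\frac{DQ}{1+Q}.
$$
Let $z=\min\{q_0(D),g^2/\ell\}$. The numerator of $q$ minus $z$ times its denominator is
$$
\{DQ-z(1+Q)\}+\{g(D+Q)-z(2+Q+g)\}s+\{g^2-z\ell\}s^2.
$$
The first and last coefficients are nonnegative. Since $D\ge z+z/Q$, $g\ge z$ and $g(g-z)\ge z$, the middle coefficient is at least
$$
zg/Q+(g-z)Q-2z\ \ge\ 2\sqrt{zg(g-z)}-2z\ \ge\ 0.
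$$
Hence $q\ge z$, with strict inequality if $q_0(D)>z$. The hypothesis $q\le g^2/\ell$ therefore forces $z=q_0(D)$. So $q\ge q_0(D)$, and (A.4) applies. ∎

For $y\ne0$, write $f_k(M,y)=y'\Phi_k(M)y\,/\,y'M_ky$.

**Lemma 4.** *Let $M$ and $\tilde M$ be positive definite. Let $L_k\ge1$ be the smallest number with $L_k^{-1}\tilde M_k\preceq M_k\preceq L_k\tilde M_k$. Put $\kappa_k=1-L_k^{-1/2}$, and define $\ell_k\ge1$ by*
$$
\ell_k+\ell_k^{-1}-2=\sum_{j\ne k}\kappa_j^2.
$$
*There are numbers $b_k\ge0$, symmetric in $M$ and $\tilde M$, with $\sum_kb_k\le\sum_k\kappa_k^2$, such that*
$$
(1-L_k^{-2})\{L_kf_k(M,y)-\ell_kf_k(\tilde M,y)\}\le b_k \tag{A.5}
$$
*whenever $y\ne0$ and $y'M_ky=L_k\,y'\tilde M_ky$.*

**Proof.** Fix $\xi$, and let $q_k$ be as in (A.3). It has the form in Lemma 3, with $s=\tilde p_k/\tilde v_k$, $t=p_k/\tilde v_k$ and $m=v_k/\tilde v_k\in[1/L_k,L_k]$. Thus $q_k\ge-\kappa_k^2$ for every $k$. By (A.3),
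$$
q_k\le\sum_{j\ne k}\kappa_j^2=(\ell_k-1)^2/\ell_k.
$$
Set $b_k=E[q_k]+\kappa_k^2$. These numbers are nonnegative and symmetric, and their sum is at most $\sum_k\kappa_k^2$.

Now fix $k$ and omit it from the notation. After a linear change of coordinates, $\tilde M$ is the identity and $\|y\|=1$. Then $y$ is an eigenvector of $M$ with eigenvalue $L$, and all other eigenvalues are at least $1/L$. Put $\rho=(y'x)^2/\|x\|^2=\tilde v\,(y'x)^2$. We have
$$
\frac1m=\frac{x'M^{-1}x}{\|x\|^2}\le\frac\rho L+(1-\rho)L,\qquad\text{so}\qquad \rho(1-L^{-2})\le1-\frac1{Lm}.
$$
By Lemma 3, and trivially when $t\le\ell s$,
$$
(1-L^{-2})(y'x)^2(p-\ell\tilde p)=\rho(1-L^{-2})(t-\ell s)\le q+\kappa^2.
$$
Taking expectations gives (A.5). ∎

### A.3 Estimation at the stopping time

We treat a general contrast matrix $H$, which includes the identity. Put $\sigma(M)=C_\alpha^2\Lambda_{\max}(H'M^{-1}H)$. This function is decreasing in $M$ and homogeneous of degree $-1$. The stopping time is $\tau=\inf\{n\ge n_0:\sigma(n\hat I_n)\le\delta^2\}$.

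**Lemma 5.** *(a) The time $\tau$ is almost surely finite, $\tau\ge c\delta^{-2}$, and $\{\delta^2\tau:\delta\le1\}$ is uniformly integrable. Almost surely, all limit points of $\delta^2\tau$ as $\delta\to0$ lie in $[\min_{\mathcal A}\sigma,\max_{\mathcal A}\sigma]$.*

*(b) If $\eta>0$, or if $\mathcal A=\{M^*\}$, then $(H'\hat I_\tau^{-1}H)^{-1/2}\sqrt\tau\,H'(\hat\theta_\tau-\theta)$ is asymptotically standard normal.*

**Proof.** (a) The lower bound holds because $\hat I_n$ is bounded. Lemma 1 gives $P(\tau>n)\le Ce^{-cn}$ for $n\ge\max(n_0,C\delta^{-2})$, which proves finiteness and uniform integrability. For small $\delta$, we have $\delta^2\tau\ge\sigma(\hat I_\tau)$ and $\delta^2(\tau-1)<\sigma(\hat I_{\tau-1})$. Now apply Lemma 2.

(b) We use the argument of Anscombe (1952), with a predicted sample size in place of a nonrandom one. Let $N=\lceil3\delta^{-2}\max_{\mathcal K}\sigma\rceil$. By Lemma 2 and a diagonal argument, there are nonrandom integers $m\to\infty$ with $m=o(N)$ such that $J(t)=t\,\varphi_{\log(t/m)}(\hat I_m)$ satisfies
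$$
\max_{m\le n\le N}\|\hat I_n-J(n)/n\|\to0\quad\text{in probability}. \tag{A.6}
$$
If $\hat I_m\notin\mathcal K$, or if $\mathcal A=\{M^*\}$, we take $J(t)=tM^*$ instead, and (A.6) still holds.

The function $J$ is $\mathcal F_m$-measurable, $J(t)/t\in\mathcal K$, and $\dot J=\Phi(J/t)$. The eigenvalues of $\dot J$ are bounded above and away from zero, by (A.1) or because $\dot J=M^*$. Hence
$$
J((1+\epsilon)t)\succeq(1+c\epsilon)J(t)\qquad(\epsilon>0,\ t\ge m). \tag{A.7}
$$
For small $\delta$ there is a unique $t^*$ with $\sigma(J(t^*))=\delta^2$, and $cN\le t^*\le N/3$. Put $n^*=\lceil t^*\rceil$ and $J^*=J(n^*)$. By (A.6), $\sigma(n\hat I_n)/\sigma(J(n))\to1$ in probability, uniformly for $m\le n\le N$. Together with (A.7) and $\tau>m$, this gives $\tau/n^*\to1$ in probability. Hence also $\tau\hat I_\tau=J^*+o_P(N)$.

Since $n^*$ is $\mathcal F_m$-measurable, Kolmogorov's inequality for martingales, applied conditionally on $\mathcal F_m$, gives $S_\tau=S_{n^*}-S_m+o_P(N^{1/2})$. The estimate is eventually interior to $\Theta$, so the likelihood equation yields
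$$
\hat\theta_\tau-\theta=(J^*)^{-1}(S_{n^*}-S_m)+o_P(N^{-1/2}).
$$
Put $Q=\{H'(J^*)^{-1}H\}^{-1/2}H'(J^*)^{-1}$. The vectors $Q(S_i-S_{i-1})1\{i\le n^*\}$, $m<i\le N$, have conditional mean zero given $(\mathcal F_{i-1},\xi_i,X_i)$. Their conditional covariances sum to $Q(n^*I_{n^*}-mI_m)Q'$, which tends to the identity in probability. Their fourth moments sum to $O(1/N)$. A martingale difference array with these properties has an asymptotically standard normal sum (Hall and Heyde, 1980, Corollary 3.1). ∎

**Proof of Theorem 1.** We show that $\mathcal A=\{M^*\}$. For $M\in\mathcal A$, let $L_k$ be defined by Lemma 4 for the pair $(M,M^*)$. Choose $M$ to maximize the continuous function $\sum_k(L_k+L_k^{-1})$ over $\mathcal A$.

For each $k$, choose $y_k\ne0$ such that $y_k'M_ky_k/y_k'M_k^*y_k$ equals $L_k$ or $1/L_k$. For $W\in\mathcal A$, put $\rho_k(W)=y_k'W_ky_k/y_k'M_k^*y_k$. The smooth function $\sum_k(\rho_k+\rho_k^{-1})$ is bounded above by the function just maximized, with equality at $M$. So it is also maximal at $M$, and (S) gives
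$$
\sum_kD_k=0,\qquad D_k=\{\rho_k(M)-\rho_k(M)^{-1}\}\{f_k(M,y_k)-1\}.
$$
We claim that
$$
D_k\le b_k+\frac{b_k^2}4+\Bigl(\ell_k+\frac1{\ell_k}\Bigr)-\Bigl(L_k+\frac1{L_k}\Bigr). \tag{A.8}
$$
Omit the index $k$, write $f=f_k(M,y_k)$ and $\omega=1-L^{-2}$, and note that $f_k(M^*,y_k)=1$. If $L=1$, then $D=0$ and the claim is clear.

If $\rho(M)=L>1$, then (A.5) reads $\omega(Lf-\ell)\le b$. Therefore
$$
D=\omega L(f-1)\le b+\omega(\ell-L)\le b+\Bigl(\ell+\frac1\ell\Bigr)-\Bigl(L+\frac1L\Bigr),
$$
because $\omega$ is the derivative at $L$ of the convex function $t+1/t$.

If $\rho(M)=1/L<1$, then (A.5) with the roles reversed reads $\omega(L-\ell f)\le b$. Therefore
$$
D=\omega L(1-f)\le\omega L-\frac{L(\omega L-b)}\ell=b+\Bigl(\ell+\frac1\ell\Bigr)-\Bigl(L+\frac1L\Bigr)+\frac{(L-\ell)\{b-(L-\ell)\}}\ell.
$$
The last term is at most $b^2/4$, which proves (A.8).

We now sum (A.8) over $k$. By Lemma 4,
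$$
\sum_kb_k\le\sum_k\kappa_k^2,\qquad \sum_kb_k^2\le K\sum_k\kappa_k^4,\qquad \sum_k\Bigl(\ell_k+\frac1{\ell_k}-2\Bigr)=(K-1)\sum_k\kappa_k^2.
$$
Also, since $\sqrt{L_k}=1/(1-\kappa_k)\ge1+\kappa_k$,
$$
L_k+\frac1{L_k}-2=\kappa_k^2(1+\sqrt{L_k})^2\ge\kappa_k^2(2+\kappa_k)^2.
$$
For $K\le4$, we conclude that
$$
0=\sum_kD_k\le\sum_k\kappa_k^2\Bigl\{K+\frac K4\kappa_k^2-(2+\kappa_k)^2\Bigr\}\le-4\sum_k\kappa_k^3.
$$
Thus every $L_k$ equals one at the maximizer, and $\mathcal A=\{M^*\}$.

Since $\mathcal A$ contains all fixed points, $M^*$ is the only one. Part (i) follows from Lemmas 1 and 2, and parts (ii) and (iii) from Lemma 5. The allocation probabilities converge to $p(M^*,\xi)$ uniformly in $\xi$, so the martingale strong law gives (iv). ∎

**Proof of Theorem 2.** Part (ii) is Lemma 5(b). For (i), let $L$ be the maximum of $y'M_ky/y'\tilde M_ky$ over $M,\tilde M\in\mathcal A$, all $k$ and all unit vectors $y$. Suppose that $L>1$, and take a maximizing choice.

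Then $M$ maximizes $W\mapsto y'W_ky$ over $\mathcal A$, and $\tilde M$ minimizes it. By (S), $f_k(M,y)=f_k(\tilde M,y)=1$. In Lemma 4 for this pair, $L_j\le L_k=L$ for all $j$. Hence
$$
(1-L^{-2})(L-\ell_k)\le b_k\le K(1-L^{-1/2})^2\le K(1-L^{-2}).
$$
Since $\ell_k\le K+1$, we get $L\le2K+1$. Therefore $\max_{\mathcal A}\sigma\le(2K+1)\min_{\mathcal A}\sigma$, and Lemma 5(a) gives (i) with $a=\min_{\mathcal A}\sigma$. ∎

**Proof of Theorem 3.** The set $\mathcal A$ does not depend on $H$, and Lemma 5 was proved for every $H$. The two preceding proofs therefore apply without change. ∎

### A.4 Realization by logistic models

**Lemma 6.** *Suppose that a finite system as in Section 3.2, with $\eta,T>0$, satisfies (7). Let $1<r<\min_\nu A_\nu^+/A_\nu^-$. Then there is a logistic model with target (4) for which (5) holds, for some $a>0$ and every $n_0$.*

**Proof.** *The model.* Use one coordinate vector $\mathbf e_u$ for each type, and one further coordinate vector $\mathbf f_j$ for each treatment. Let $B$ be large, and put $R=\exp(B+B/T)$. The covariate equals $\mathbf e_u$ with probability $w_u$. The remaining probability is divided equally among the auxiliary values
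$$
R\,\mathbf f_j+\mathbf e_{u_1}-\mathbf e_{u_2},
$$
where $1\le j\le K$, and $u_1,u_2$ are types, possibly equal, in a common cell of treatment $j$. Define $\theta_k$ by
$$
\mathbf e_u'\theta_k=-B+\log\lambda_{k,u},\qquad \mathbf f_k'\theta_k=0,\qquad \mathbf f_j'\theta_k=-2B/R\quad(j\ne k),
$$
and let $\Theta_k$ be a closed ball around $\theta_k$. Conditions (C1)–(C3) hold. In the rest of the proof, $c$ does not depend on $B$.

At $\xi=\mathbf e_u$, we have $e^B\lambda(\xi'\theta_k)\to\lambda_{k,u}$ as $B\to\infty$, and $\pi_k(\theta,\xi)$ is proportional to $\lambda_{k,u}^{1/T}$. At an auxiliary value with index $j$, we have $\xi'\theta_j=O(1)$ and $\pi_j(\theta,\xi)\ge c$. For $k\ne j$, we have $\xi'\theta_k=-2B+O(1)$ and $\pi_k(\theta,\xi)\ge ce^{-2B/T}$.

*The limit $B\to\infty$.* Consider frequencies $m_{k,\xi}\in[c\,\pi_k(\theta,\xi),1]$, and put
$$
M_k=\sum_\xi m_{k,\xi}\lambda(\xi'\theta_k)\xi\xi',\qquad A_\nu=\sum_{u\in\nu}\lambda_{k,u}m_{k,\mathbf e_u}.
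$$
Let $\mathcal W_k$ be the span of the vectors $\mathbf 1_\nu=\sum_{u\in\nu}\mathbf e_u$, where $\nu$ runs over the cells of treatment $k$. The auxiliary values with index $k$, together with the values $R\mathbf f_j$ for $j\ne k$, give
$$
e^By'M_ky\ge(1-o(1))\sum_u\lambda_{k,u}m_{k,\mathbf e_u}y_u^2+ce^B\operatorname{dist}(y,\mathcal W_k)^2.
$$
For $y\in\mathcal W_k$, all auxiliary values together contribute only $O(e^{-B})\|y\|^2$ to the left side. Insert these two bounds in the formula $z'Q^{-1}z=\max_y(2z'y-y'Qy)$, with $Q=e^BM_k$. Uniformly in the frequencies, we obtain
$$
e^{-B}M_k^{-1}-\sum_\nu\mathbf 1_\nu\mathbf 1_\nu'/A_\nu\to0.
$$
Consequently, at $\xi=\mathbf e_u$ we have $v_k-A_{\nu(k,u)}/\lambda_{k,u}\to0$. With $|\nu|$ the number of types in $\nu$, it follows that
$$
p(M,\mathbf e_u)-p_{\cdot,u}(A)\to0,\qquad e^{-B}\Lambda_{\max}(M^{-1})-\max_\nu|\nu|/A_\nu\to0, \tag{A.9}
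$$
again uniformly.

*Monotonicity.* In the first order conditions for (6), $p_k$ is a decreasing function of the Lagrange multiplier and of its own load. Raising the load of another treatment lowers the multiplier, and so raises $p_k$. Thus $F_\nu$ is nondecreasing in every coordinate other than $A_\nu$. By (7) and continuity, there is $\gamma>0$ such that
$$
F_\nu(A\vee A^+)\ge A_\nu^++2\gamma\quad\text{whenever }A_\nu\le A_\nu^++\gamma, \tag{A.10}
$$
where $\vee$ is the coordinatewise maximum. Likewise, $F_\nu(A\wedge A^-)\le A_\nu^--2\gamma$ whenever $A_\nu\ge A_\nu^--\gamma$.

*The faster regime.* Let $A_n$ be the loads computed from the observed frequencies after $n$ subjects. Define a modified trial with the same initial phase. Afterwards it follows (1), except when the new covariate is some $\mathbf e_u$ and $A_n\ge A^+$ fails. In that case it uses $p_{\cdot,u}(A_n\vee A^+)$.

All allocation probabilities of the modified trial satisfy (A.1), with the target evaluated at $\hat\theta_n$ or at $\theta$. Hence Lemma 1 applies to it, and its frequencies eventually lie in the range considered above. Take $B$ large. By (A.9), almost surely for all large $n$, the conditional mean increment of $nA_{n,\nu}$ is at least $F_\nu(A_n\vee A^+)-\gamma$. By (A.10), this is at least $z=A_\nu^++\gamma$ whenever $A_{n,\nu}\le z$.

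We now use a last time argument, as in Baldi Antognini and Zagoraiou (2015). Let $n_1$ be a random time from which this bound holds. Let $m$ be the last time in $[n_1,n]$ with $A_{m,\nu}>z$, or $m=n_1$ if there is none. The martingale part of $iA_{i,\nu}$ is $o(n)$ uniformly for $i\le n$. Therefore
$$
nA_{n,\nu}\ge mA_{m,\nu}+z(n-m-1)-o(n)\ge zn-o(n).
$$
So $A_n\ge A^+$ for all large $n$, and the modification is used only finitely often, almost surely.

There are countably many finite histories. Hence there is one of positive probability after which, with positive conditional probability, the modification is never used again. By (A.1), this history also has positive probability in the original trial. Starting from it, the two trials can be coupled to agree until the next modification. It follows that, with positive probability, the original trial has $A_n\ge A^+$ for all large $n$.

*The slower regime and conclusion.* The same argument with $A\wedge A^-$ shows that, with positive probability, $A_n\le A^-$ for all large $n$. Given $\epsilon>0$, take $B$ so large that the second error in (A.9) is below $\epsilon$. By (2), on the first event,
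$$
\limsup_{\delta\to0}\delta^2\tau_\delta\le C_\alpha^2e^B\Bigl(\max_\nu\frac{|\nu|}{A_\nu^+}+\epsilon\Bigr)=:a.
$$
On the second event,
$$
\liminf_{\delta\to0}\delta^2\tau_\delta\ge C_\alpha^2e^B\Bigl(\max_\nu\frac{|\nu|}{A_\nu^-}-\epsilon\Bigr).
$$
For small $\epsilon$, the last expression is at least $ra$. None of the choices depends on $n_0$. ∎

**Proof of Theorem 4.** Apply Lemma 6 to the two systems constructed in Section 3.2. The first gives (5) for every $K\ge5$. The second gives every $r\in(1,(K-3)/2)$ when $K\ge6$. ∎
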